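\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Event-Triggered Stabilization\\ for Nonlinear Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhang, Gharesifard, and Braverman on event-triggered control of nonlinear time-delay systems. As in their work, the system has an exponentially dissipative Lyapunov functional for input-to-state stability and satisfies local Lipschitz conditions uniformly in time. The triggering threshold is the sum of a sufficiently small state-dependent term and a decaying exponential. One exponential barrier bounds the state for all admissible parameters. When the exponential term is present, one linear inequality then excludes Zeno behavior, and it bounds the inter-execution times from below if that term decays slowly enough. No differential inequality is integrated explicitly, no cases are distinguished in the decay estimate, and no transcendental equation arises. Two examples illustrate the result.
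\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{E}{vent}-triggered controllers hold their output constant until a measurement error reaches a threshold. Their analysis has two tasks: to show that the state converges, and to show that the updates do not accumulate in finite time, which is known as \emph{Zeno behavior}. For delay-free systems, Tabuada \cite{PT} accomplished both with a threshold that depends on the state alone.

With delay, the state can vanish at a moment when its velocity does not, and such a threshold can produce Zeno behavior \cite{ZG}. Zhang, Gharesifard, and Braverman \cite{ZGB} overcame this by adding a decaying exponential to the threshold. Their main result, \cite[Theorem~2]{ZGB}, gives boundedness, attractivity and, when the exponential decays slowly enough, a positive lower bound on the inter-execution times. Its proof integrates a Lyapunov inequality and treats three cases according to the decay rates. It then splits the measurement error into a delay part and an input part, integrates both, and obtains the lower bound as the root of a transcendental equation, of a type also used in \cite{ZJ}.

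Later work has kept this treatment of the error. The note \cite{Note} reuses the estimates of \cite{ZGB} to prove stability, and it excludes Zeno behavior for every decay rate by a further contradiction argument. For linear systems, \cite{KZ} bounds the state through a Halanay-type inequality, whose proof is corrected in \cite{JZ}, and again studies roots of transcendental equations. Our objective is a proof of \cite[Theorem~2]{ZGB} that needs none of these computations.

\textit{Statement of Contributions.} We prove that theorem under its original hypotheses, namely an exponentially dissipative Lyapunov functional, a state-dependent gain below the dissipation rate, and local Lipschitz conditions that are uniform in time. The proof rests on two observations.
\begin{itemize}
\item The Lyapunov functional never crosses a suitable exponential barrier. The rate of the barrier is ours to choose, so one line covers all the cases of \cite{ZGB}.
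\item After an event, the barrier bounds the delayed states and the held state by the same number, and hence bounds the speed. The error rises no faster than this speed, and the exponential in the threshold stays above its tangent line. The waiting time is therefore at least a distance divided by a speed.
\end{itemize}
The second observation also gives the exclusion of Zeno behavior that is argued separately in \cite[Theorem~3]{ZGB} and in \cite{Note}.

The tools are classical. Exponential barriers belong to the comparison method and are used for event-triggered delay systems in \cite{KZ,JZ}. Bounding the speed by its estimate at the latest event is an idea found in \cite{SDJ} for delay-free consensus, where it leads to an implicit equation. Closed-form dwell times for linear systems appear in \cite{BBELL}. The contribution here is the shorter argument for nonlinear delay systems.

Section~\ref{Sec2} fixes the setting. Section~\ref{Sec3} contains the algorithm, the theorem, and its proof. Examples are given in Section~\ref{Sec4}, and conclusions in Section~\ref{Sec5}.

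\section{Preliminaries}\label{Sec2}

We write $\mathbb{R}^+=[0,\infty)$ and use $\|\cdot\|$ for the Euclidean norm. For $\tau>0$, the space $\mathcal{C}_\tau$ of continuous functions $[-\tau,0]\to\mathbb{R}^n$ carries the supremum norm $\|\cdot\|_\tau$, and $x_t(s):=x(t+s)$ for $s\in[-\tau,0]$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions $\mathbb{R}^+\to\mathbb{R}^+$ that vanish at zero, and $\mathcal{K}_\infty$ of its unbounded members. A continuous function $\beta(s,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal{K}$ in $s$ and decreases to zero in $t$.

The plant is
\begin{equation}\label{sys}
\dot x(t)=f(t,x_t,u(t)),\qquad x_{t_0}=\varphi\in\mathcal{C}_\tau,
\end{equation}
where $f:\mathbb{R}^+\times\mathcal{C}_\tau\times\mathbb{R}^m\to\mathbb{R}^n$ and $f(t,0,0)=0$. We keep the well-posedness conditions that \cite{ZGB} adopts from \cite{BL}. What we need from them is that \eqref{sys} has a unique local solution for all initial data and every constant input, and that $f$ is bounded on bounded sets.\footnote{For each fixed $u$, this is the quasi-boundedness condition of \cite{BL}. The Lipschitz condition in $u$ assumed in Theorem~\ref{Th} makes the bound uniform for $u$ in a closed ball, by a finite covering. The proof in \cite{ZGB} uses the stronger property that $f$ is Lipschitz on whole balls.} In particular, a solution with constant input that is bounded on a bounded interval has a bounded derivative there. It thus has a limit at the right endpoint and can be continued.

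\begin{definition}[Locally Lipschitz]\label{Lip}
A map $h$ between subsets of normed spaces is locally Lipschitz if, for every $z$ in its domain, there are $L,R>0$ such that $\|h(y)-h(z)\|\le L\|y-z\|$ whenever $\|y-z\|<R$. When this is required of $f$ in one argument, $L$ and $R$ are independent of the other arguments, as in the proof in \cite{ZGB}.
\end{definition}

The upper right Dini derivative is denoted by $\mathrm{D}^+$. We use the standard fact that a continuous function $w$ with $\mathrm{D}^+w\le0$ throughout an interval is nonincreasing there \cite[Appendix~I]{RHL}.

\section{Event-Triggered Control Algorithm}\label{Sec3}

Let $k:\mathbb{R}^n\to\mathbb{R}^m$ be a feedback law with $k(0)=0$. On $[t_i,t_{i+1})$, $i=0,1,\dots$, the input is held at $k(x(t_i))$, and the measurement error is $\epsilon(t)=x(t_i)-x(t)$. The closed-loop system is
\begin{equation}\label{CL}
\dot x(t)=f\bigl(t,x_t,k(x(t)+\epsilon(t))\bigr),\qquad x_{t_0}=\varphi .
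\end{equation}
We state the Lyapunov hypothesis of \cite{ZGB} in the form in which it is used, that is, along solutions.

\begin{assumption}\label{A1}
There are $\alpha_1,\alpha_2,\alpha_3\in\mathcal{K}_\infty$, $\chi\in\mathcal{K}$, $\mu>0$, and a functional $V(t,\phi)=V_1(t,\phi(0))+V_2(t,\phi)$ such that
\begin{itemize}
\item[(i)] $\alpha_1(\|z\|)\le V_1(t,z)\le\alpha_2(\|z\|)$;
\item[(ii)] $0\le V_2(t,\phi)\le\alpha_3(\|\phi\|_\tau)$;
\item[(iii)] along solutions of \eqref{CL}, the function $v(t):=V(t,x_t)$ is continuous and satisfies $\mathrm{D}^+v\le-\mu v+\chi(\|\epsilon\|)$.
\end{itemize}
\end{assumption}

Given $\sigma\ge0$, $a\ge0$, and $b>0$, put $\theta(t):=ae^{-b(t-t_0)}$. The event times are
\begin{multline}\label{times}
t_{i+1}=\inf\bigl\{t\ge t_i\mid \chi(\|x(t_i)-x(t)\|)\\
=\sigma\alpha_1(\|x(t)\|)+\chi(\theta(t))\bigr\},
\end{multline}
with $\inf\emptyset=\infty$. Since $\epsilon(t_i)=0$, continuity shows that
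\begin{equation}\label{rule}
\chi(\|\epsilon\|)\le\sigma\alpha_1(\|x\|)+\chi(\theta)
\end{equation}
wherever the solution is defined.

\begin{definition}
System \eqref{CL} exhibits \emph{Zeno behavior} if some solution has infinitely many events in a bounded time interval. It is \emph{globally uniformly bounded} (GUB) if, for each $\delta>0$, the solutions with $\|\varphi\|_\tau\le\delta$ have a common bound on $[t_0,\infty)$. Its trivial solution is \emph{globally attractive} (GA) if every solution tends to zero as $t\to\infty$. The system is \emph{globally asymptotically stable} (GAS) if, for some $\beta\in\mathcal{KL}$, every solution satisfies $\|x(t)\|\le\beta(\|\varphi\|_\tau,t-t_0)$ wherever it is defined.
\end{definition}

The last qualification is needed, here as in \cite{ZGB}, because events can accumulate when $a=0$ \cite{ZG}. The estimate proved below also holds for any continuation beyond the accumulation time that satisfies \eqref{CL} and \eqref{rule}.

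The following result is \cite[Theorem~2]{ZGB}, together with the absence of Zeno behavior for all $b>0$ established in \cite{Note}.

\begin{theorem}\label{Th}
Let Assumption~\ref{A1} hold, and let the event times be given by \eqref{times} with $0\le\sigma<\mu$, $a\ge0$, and $b>0$. Suppose that $\alpha_1^{-1}$, $\chi$, and $k$ are locally Lipschitz, and that $f$ is locally Lipschitz in its second argument and in its third argument.
\begin{itemize}
\item[1)] If $a=0$ and $\sigma>0$, then \eqref{CL} is GAS.
\item[2)] If $a>0$, then \eqref{CL} has no Zeno behavior and is GUB, and its trivial solution is GA. If also $b<\mu-\sigma$, then for each $\delta>0$ there is $T^*>0$ such that $t_{i+1}-t_i\ge T^*$ for all $i$ and all $\|\varphi\|_\tau\le\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $c:=\mu-\sigma$ and fix any $\eta\in(0,c)$ with $\eta\le b$. Since $\chi$ is continuous and Lipschitz at zero, there is $L$ with $\chi(s)\le Ls$ on $[0,a]$. For $\|\varphi\|_\tau\le\delta$, define
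\[
M:=\max\Bigl\{\alpha_2(\delta)+\alpha_3(\delta),\frac{aL}{c-\eta}\Bigr\},\quad
E(t):=Me^{-\eta(t-t_0)} .
\]

\emph{The state.} For $t\ge t_0$ we have $\chi(\theta)\le L\theta\le(c-\eta)E$. By (iii), \eqref{rule}, and $\alpha_1(\|x\|)\le v$,
\begin{equation}\label{barrier}
\mathrm{D}^+(v-E)\le-cv+\chi(\theta)+\eta E\le-c\,(v-E).
\end{equation}
Hence $e^{ct}(v-E)$ is nonincreasing. It is nonpositive at $t_0$, so $v\le E$ and
\begin{equation}\label{state}
\|x(t)\|\le\alpha_1^{-1}(E(t))
\end{equation}
wherever $x$ is defined. This includes $[t_0-\tau,t_0]$, where $E\ge M\ge\alpha_1(\delta)$. If $a=0$, then \eqref{state} with $\delta=\|\varphi\|_\tau$ is a $\mathcal{KL}$ estimate, which proves 1).

\emph{The events.} Let $a>0$. For $t\ge t_0$ put $r(t):=\alpha_1^{-1}(E(t-\tau))$, and let $S(t)$ be the supremum of $\|f(s,\phi,k(z))\|$ over
\[
t\le s\le t+1/b,\qquad \|\phi\|_\tau\le r(t),\qquad \|z\|\le r(t).
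\]
Suppose that $T:=t_{i+1}-t_i\le1/b$. By \eqref{state}, $\|x\|\le r(t_i)$ from time $t_i-\tau$ onward, so $\|\dot x\|\le S(t_i)$ between $t_i$ and $t_{i+1}$. From $1-bT\le e^{-bT}$, \eqref{times}, and the strict monotonicity of $\chi$, we get
\[
(1-bT)\,\theta(t_i)\le\theta(t_{i+1})\le\|x(t_{i+1})-x(t_i)\|\le T S(t_i).
\]
Therefore
\begin{equation}\label{dwell}
t_{i+1}-t_i\ge\frac{1}{b+S(t_i)/\theta(t_i)},
\end{equation}
and this is trivially true also when $T>1/b$.

The ratio $S/\theta$ is bounded on bounded intervals, because $f$ and $k$ are bounded on bounded sets. By \eqref{dwell}, events do not accumulate. The solution, being bounded, thus exists for all $t\ge t_0$, and \eqref{state} gives GUB and GA.

Finally, if $b<c$, choose $\eta=b$, so that $E(t-\tau)$ is a constant multiple of $\theta(t)$. The Lipschitz conditions at zero give $\alpha_1^{-1}(s)=O(s)$ and, uniformly in $t$, $\|f(t,\phi,k(z))\|=O(\|\phi\|_\tau+\|z\|)$ near zero. As $t\to\infty$, it follows that
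\begin{equation}\label{chain}
S(t)=O(r(t))=O(E(t-\tau))=O(\theta(t)).
\end{equation}
So $S/\theta$ is bounded on all of $[t_0,\infty)$. It depends on $\varphi$ only through $\delta$, and \eqref{dwell} gives $T^*=1/(b+\sup S/\theta)$.
\end{proof}

\begin{remark}
The proof has the same two stages as that of \cite{ZGB}. Inequality \eqref{barrier} replaces the integration and the three cases $b<c$, $b=c$, $b>c$. Inequality \eqref{dwell} replaces the splitting and integration of the error, the auxiliary function and its root, and the contradiction arguments of \cite{ZGB,Note}. For $b>c$, the integration in \cite{ZGB} also yields the decay rate $c$ itself, whereas \eqref{state} yields every smaller rate. The theorem makes no assertion about this rate.
\end{remark}

\begin{remark}
Lipschitz constants on whole balls, as used in \cite{ZGB}, make $T^*$ explicit. Let $a>0$ and $\eta=b<c$. Suppose that $\alpha_1^{-1}(s)\le L_1s$ on $[0,Me^{b\tau}]$, and that $\|f(t,\phi,k(z))\|\le L_2\|\phi\|_\tau+L_3\|z\|$ for all $t$ whenever $\|\phi\|_\tau,\|z\|\le r(t_0)$. Then $S(t)\le L_1(L_2+L_3)E(t-\tau)$, and \eqref{dwell} gives
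\begin{equation}\label{explicit}
t_{i+1}-t_i\ge\frac{a}{ab+L_1(L_2+L_3)Me^{b\tau}} .
\end{equation}
\end{remark}

For quadratic $V_1$, the function $\alpha_1^{-1}$ is not Lipschitz at zero. This case is treated in \cite[Theorem~3]{ZGB} and \cite[Theorem~2]{Note}, without a uniform bound on the inter-execution times. Such a bound is obtained in \cite{KZ} for linear systems under a different triggering rule. The proof above covers the quadratic case with almost no change.

\begin{theorem}\label{Th2}
Assume the hypotheses of Theorem~\ref{Th}, except for the Lipschitz condition on $\alpha_1^{-1}$. Then all its conclusions hold, except possibly the existence of $T^*$. For $a>0$, the bound $T^*$ also exists if there are $p\ge1$ and $\gamma,\ell>0$ such that $pb<\mu-\sigma$ and
\[
\alpha_1(s)\ge\gamma s^p,\quad \chi(s)\le\ell s^p\quad\text{for all small }s\ge0 .
\]
\end{theorem}

\begin{proof}
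The Lipschitz condition on $\alpha_1^{-1}$ was used only in \eqref{chain}, which proves the first assertion. For the second, choose $L$ with $\chi(s)\le Ls^p$ on $[0,a]$, take $\eta=pb$, and replace $aL$ by $a^pL$ in $M$. Then $\chi(\theta)\le L\theta^p\le(c-\eta)E$, so \eqref{barrier}--\eqref{dwell} follow as before. In place of \eqref{chain} we have $S(t)=O(r(t))=O(E(t-\tau)^{1/p})=O(\theta(t))$.
\end{proof}

\section{Illustrative Examples}\label{Sec4}

\begin{example}
Consider the scalar system of \cite{ZG,ZGB},
\[
\dot x(t)=-0.1\,x(t-16)+u(t),\qquad k(z)=-0.2z .
\]
\end{example}

We use a functional and parameters different from those of \cite{ZGB}. Take $\mu=0.03$, $V_1(z)=|z|$, and
\[
V_2(\phi)=0.1\int_{-16}^0e^{\mu(s+16)}|\phi(s)|\,\mathrm{d}s .
\]
Since $0.1e^{0.48}<0.17$, along solutions we have
\begin{align*}
\mathrm{D}^+v&\le(-0.2+0.1e^{0.48})|x|-\mu V_2(x_t)+0.2|\epsilon|\\
&\le-\mu v+0.2|\epsilon| .
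\end{align*}
Thus Assumption~\ref{A1} holds with $\alpha_1(s)=\alpha_2(s)=s$, $\alpha_3(s)=2.06s$, and $\chi(s)=0.2s$. For $\sigma=b=0.01$, $a=0.3$, and $\delta=1$, we find $M=6$, $L_1=1$, and $L_2+L_3=0.3$. By \eqref{explicit}, every solution with $\|\varphi\|_\tau\le1$ satisfies
\[
t_{i+1}-t_i\ge\frac{0.3}{0.003+1.8e^{0.16}}>0.14 .
\]

\begin{example}
Let $\dot x=-x$, $k=0$, $t_0=0$, and $\varphi\equiv1$. Assumption~\ref{A1} holds with $V_1(z)=|z|$, $V_2=0$, $\mu=1$, and $\alpha_1(s)=\alpha_2(s)=\alpha_3(s)=\chi(s)=s$. Take $\sigma=0$, $a=1$, and $b>1$.
\end{example}

Here $x(t)=e^{-t}$, and $t_{i+1}$ is the unique solution $t>t_i$ of $e^{-t_i}-e^{-t}=e^{-bt}$. Equivalently,
\[
e^{t_{i+1}-t_i}-1=e^{-(b-1)t_{i+1}} .
\]
Theorem~\ref{Th} gives $t_i\to\infty$, and hence $t_{i+1}-t_i\to0$. So a uniform lower bound can fail when $b>\mu-\sigma$, although Zeno behavior is absent.

\section{Conclusions}\label{Sec5}

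We have derived the main theorem of \cite{ZGB}, under its original hypotheses, from the barrier inequality \eqref{barrier} and the waiting-time inequality \eqref{dwell}. For $a>0$, both statements about the event times come from the single ratio $S/\theta$. Its local boundedness excludes Zeno behavior, and its boundedness when $b<\mu-\sigma$ gives the uniform lower bound. Delays in sensing or actuation were not considered, and it would be of interest to see whether they can be handled as briefly.

\end{document}
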